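\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumerate,booktabs,tikz}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Staggered hierarchical matrices]{Staggered hierarchical matrices and the limits of block low-rank compression of the 2D logarithmic kernel}
\author{Claude}
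\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks how much storage can be saved by changing which blocks of a hierarchical matrix are compressed, as HODLR2D does. We consider the logarithmic kernel on a uniform planar grid of $N$ points with entrywise error $\epsilon$, where $N\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=N^{o(1)}$. Every block is stored separately, and storage is measured in units of $N\log N\log(1/\epsilon)$. We introduce a format in which the source tree is displaced from the target tree by one third of a box, and prove that asymptotically it needs at most $19.6$ units. The standard quadtree $\Hc$-matrix needs at least $24.9$ units, and HODLR2D needs an unbounded number. We also prove that every partition of the matrix into dense and low-rank blocks, with arbitrary row and column sets, needs at least $9.94$ units. The new format is therefore within a factor two of optimal. The lower bound comes from a sharp M\"obius invariant inequality for the capacity of a plane condenser.

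\smallskip
\noindent\textbf{Key words.} Hierarchical matrices, Admissibility, Lower bounds, Condenser capacity, $N$-body problems
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the choice of blocks in a hierarchical matrix. The tree code~\cite{BH}, the Fast Multipole Method~\cite{GR} and $\Hc$-matrices~\cite{Hack} compress the interactions between well separated boxes. On a quadtree, the standard choice gives a box $27$ compressed blocks per level and $9$ dense blocks at the leaf level. Kandappan, Gujjula and Ambikasaran~\cite{KGA} observed that boxes sharing only a vertex can be compressed too. Their format, HODLR2D, lowers the two counts to $15$ and $5$. They bound its ranks by $\Oc(\log N\log(\log N/\epsilon))$, and in their experiments it takes less memory than the standard $\Hc$-matrix.

Compression of touching clusters goes back to the weak admissibility condition of Hackbusch, Khoromskij and Kriemann~\cite{HKK}. The rank bounds of~\cite{KGA} have since been extended to all dimensions~\cite{KKA} and to random particles~\cite{SA}. More recently, Khan and Carson~\cite{KC} and Khan and Ambikasaran~\cite{KA} saved further storage by switching to a weaker condition on the finest levels. These works prove upper bounds and compare particular formats, whose measured costs typically differ by a modest factor. To know how far this line of work can go, one needs the leading constant in the cost of the \emph{best} partition, and an order of magnitude is not enough. The cost of a general partition was formalized by Tyrtyshnikov~\cite{Tyr} as the mosaic rank.

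We bound this constant from both sides in the following setting.
\begin{enumerate}
\item The kernel is $\log|x-y|$ and the $N$ particles form a uniform square grid.
\item The error is at most $\epsilon$ in every entry. This is the error measure of the rank theorem in~\cite{KGA}, for charges of total absolute value one.
\item Each block is stored on its own. Bases are neither nested nor shared, and no use is made of symmetry or translation invariance.
\item $N\to\infty$ and $\epsilon\to0$, with $\log(1/\epsilon)=N^{o(1)}$.
\end{enumerate}
Our results are listed below. Storage is given in units of $N\log N\log(1/\epsilon)$, with natural logarithms.
\begin{itemize}
\item Every block partition needs at least $c_*-o(1)$ units (Theorem~\ref{thm:lower}), where
\begin{equation}\label{eq:cstar}
c_*=\min_{h>0}\frac{4\sqrt{e^{2h}-1}}{h}=9.941\ldots
\end{equation}
The blocks need not come from a tree or from any geometric rule.
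\item A new format, the staggered hierarchical matrix on a binary tree, needs at most $19.6$ units in the limit (Theorem~\ref{thm:upper}). This is less than $2c_*$.
\item The standard $\Hc$-matrix needs at least $24.9$ units in the limit, and the number for HODLR2D tends to infinity, even with optimal compression of each block (Theorem~\ref{thm:compare}).
\item On a quadtree, staggering lowers the two block counts to $12$ and $4$ without compressing any touching boxes. This is optimal among periodic formats that compress no touching boxes (Theorem~\ref{thm:four}).
\item Among plane condensers $(E,F)$ of given capacity, a pair of discs maximizes $\int_E\int_F|x-y|^{-4}$ (Theorem~\ref{thm:cap}). This inequality produces the constant $c_*$.
\end{itemize}

Several ingredients are borrowed. The displacement of a dyadic grid by one third is a standard device in harmonic analysis and computational geometry~\cite{Mei,Chan}. The link between rational functions and low-rank approximation is well established~\cite{BT,Webb}. We also use the maximal volume principle~\cite{GT}, Alon's argument for perturbed identity matrices~\cite{Alon}, and the idea of bounding the cost of a covering by weighting the entries, which is common in circuit complexity~\cite{JS}. We have not found the staggered format or Theorem~\ref{thm:cap} in the literature.

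Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rank} proves the rank estimates and the general lower bound. Section~\ref{sec:stag} presents the new format, and Section~\ref{sec:compare} compares it with the two existing ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We identify $\Rb^2$ with $\Cb$ and call the elements of $\Zb^2$ lattice points. A \emph{cluster} is any finite non-empty set of lattice points. The particles are $P=\{0,\dots,\sqrt N-1\}^2$, and
\[
K(x,y)=\log|x-y|+c_0\qquad(x\neq y).
\]
The constant $c_0$ accounts for the grid spacing. Both $c_0$ and the diagonal entries are arbitrary. Throughout, $p=\log(1/\epsilon)$.

\begin{definition}
For clusters $A,B$, the \textbf{numerical rank} $r_\epsilon(A,B)$ is the least rank of a complex matrix $\tilde K$ with $|K(x,y)-\tilde K(x,y)|\le\epsilon$ on $A\times B$.
\end{definition}

The approximations that we construct are real, so all results also hold if real matrices are required.

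\begin{definition}
A \textbf{block partition} $\Pi$ is a partition of $P\times P$ into products $A\times B$ of clusters. Its \textbf{cost} is
\begin{equation}\label{eq:cost}
S_\epsilon(\Pi)=\sum_{A\times B\in\Pi}\min\big\{|A||B|,\ r_\epsilon(A,B)(|A|+|B|)\big\}.
\end{equation}
\end{definition}

The cost counts the stored numbers when each block is kept either dense or as $UV^T$. It also counts the multiplications in a matrix-vector product. We study it in the limit
\begin{equation}\label{eq:regime}
N\to\infty,\qquad p\to\infty,\qquad \log p=o(\log N).
\end{equation}
This includes $\epsilon=N^{-a}$ for any fixed $a>0$, as well as tolerances that tend to zero arbitrarily slowly.

The letter $C$ denotes absolute constants. Comparison with an integral gives, for a lattice point $y$ and $1\le a\le b$,
\begin{equation}\label{eq:shell}
\sum_{x\in\Zb^2,\ a\le|x-y|\le b}|x-y|^{-2}=2\pi\log(b/a)+\Oc(1/a).
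\end{equation}

\subsection{\texorpdfstring{$\Hc$}{H}-matrix and HODLR2D}\label{sec:formats}
Let $N$ be a power of $4$ and subdivide the square $[-\frac12,\sqrt N-\frac12]^2$ by a quadtree. In the standard $\Hc$-matrix, which is the baseline of~\cite{KGA}, two boxes of one level are \emph{near} if their closures meet. In HODLR2D they are near if they coincide or share an edge. In both formats, the \emph{interaction list} of a box consists of the boxes that are not near it, but whose parents are near its parent. These pairs are compressed, and the near pairs of leaves are stored as dense blocks.

\subsection{Condensers}
For measures $\alpha,\beta$ let $I(\alpha,\beta)=\iint\log\frac1{|x-y|}\,d\alpha(x)\,d\beta(y)$ and $I(\alpha)=I(\alpha,\alpha)$.

\begin{definition}
Let $E,F\subset\Cb$ be disjoint compact sets of positive logarithmic capacity. The \textbf{modulus} $h(E,F)$ is the minimum of $I(\alpha-\beta)$ over probability measures $\alpha$ on $E$ and $\beta$ on $F$. Its reciprocal is the \textbf{capacity}. The \textbf{Zolotarev number} $Z_n(E,F)$ is the infimum of $\max_E|R|/\min_F|R|$ over rational functions $R$ of degree at most $n$.
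\end{definition}

We use three classical results.
\begin{enumerate}[(a)]
\item (Gon\v car~\cite{Gon}; see~\cite[Section VIII.3]{ST}.) We have $Z_n^{1/n}\to e^{-h}$ as $n\to\infty$. Since $Z_{mn}\le Z_n^m$, it follows that $Z_n\ge e^{-nh}$ for every $n$.
\item (Bagby~\cite{Bag}, with Dirichlet's principle.) If $v$ is continuous on the Riemann sphere, piecewise smooth, equal to $-1$ on $E$ and equal to $1$ on $F$, then $1/h(E,F)\le\frac1{8\pi}\int|\nabla v|^2$.
\item (Bol~\cite{Bol}; see~\cite[Section 4]{Oss}.) Let a smooth metric on a closed, smoothly bounded Jordan domain have Gaussian curvature at most $\kappa_0$. Then the area $\mathcal A$ and the boundary length $\mathcal L$ satisfy $\mathcal L^2\ge4\pi\mathcal A-\kappa_0\mathcal A^2$.
\end{enumerate}

\section{Rank of the interaction between arbitrary clusters}\label{sec:rank}

We give the entry $(x,y)$ the weight $|x-y|^{-2}$. The whole matrix then has weight about $\pi N\log N$, and our aim is to bound the weight that a block can carry per stored number. The Cauchy--Schwarz inequality reduces the weight to a sum of $|x-y|^{-4}$. We bound this sum by a capacity, and the capacity by the rank.

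\subsection{A sharp inequality for the capacity}
With $dx$ and $dy$ denoting area, put
\[
\rho_F(x)=\frac1{\pi^2}\int_F\frac{dy}{|x-y|^4},\qquad
J(E,F)=\int_E\rho_F(x)\,dx,\qquad
L_F(\Gamma)=\int_\Gamma\sqrt{\rho_F(x)}\,|dx|.
\]
A M\"obius map $\varphi$ satisfies $|\varphi(x)-\varphi(y)|^2=|\varphi'(x)||\varphi'(y)||x-y|^2$. Hence $J$ and $L$ are M\"obius invariant and are defined for subsets of the sphere. Energies with this kernel are studied by O'Hara and Solanes~\cite{OS}.

\begin{lemma}\label{lem:iso}
Let $U$ be a smoothly bounded open subset of the sphere, and let $F$ be a compact set disjoint from $\overline U$. Then
\[
L_F(\partial U)\ge\psi(J(U,F)),\qquad\text{where }\psi(t)=\sqrt{4\pi t(1+t)}.
\]
\end{lemma}

\begin{proof}
First let $U$ be a Jordan domain. We may assume that $U$ is bounded and that $F$ has positive area. We compute the curvature of the metric $\rho_F|dx|^2$ at a point of $\overline U$, which we take as the origin. The substitution $w=1/y$ maps $F$ to a bounded set $F'$, of area $m$ say, and gives
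\[
\rho_F(x)=\frac1{\pi^2}\int_{F'}|1-xw|^{-4}\,dw,\qquad\rho_F(0)=\frac m{\pi^2}.
\]
Let $w_0$ be the centroid of $F'$. Since $(1-xw)^{-2}=1+2xw+\Oc(x^2)$ and $\Delta=4\partial\bar\partial$,
\[
\Delta\log\rho_F(0)=\frac{16}m\int_{F'}|w-w_0|^2\,dw\ge\frac{16}m\cdot\frac{m^2}{2\pi}=8\pi\rho_F(0).
\]
Here we used that a disc has the least moment of inertia among sets of area $m$. The curvature $-\Delta\log\rho_F/(2\rho_F)$ is therefore at most $-4\pi$, and (c) gives the claim.

In general, $\partial U$ consists of finitely many Jordan curves $\Gamma$. Let $D_\Gamma$ be the side of $\Gamma$ from which $U$ adjoins it, and let $F_\Gamma=F\setminus D_\Gamma$. A component of $U$ is the intersection of the domains $D_\Gamma$ over its boundary curves. So the products $D_\Gamma\times F_\Gamma$ cover $U\times F$. The function $\psi$ is increasing, and it is subadditive because $\psi(t)/t$ decreases. Hence
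\[
L_F(\partial U)\ge\sum_\Gamma L_{F_\Gamma}(\Gamma)\ge\sum_\Gamma\psi(J(D_\Gamma,F_\Gamma))\ge\psi(J(U,F)).\qedhere
\]
\end{proof}

\begin{theorem}[Capacity inequality]\label{thm:cap}
If $E,F\subset\Cb$ are disjoint compact sets of positive area, then
\[
\frac1{\pi^2}\int_E\int_F\frac{dy\,dx}{|x-y|^4}\le\frac1{e^{2h(E,F)}-1}.
\]
Equality holds for any two disjoint closed discs.
\end{theorem}

\begin{proof}
We follow the level lines of a potential, as in Carleman's estimate for ring domains~\cite{Car}. Let $R$ have degree at most $n$ and put $u=\frac1n\log|R|$. Suppose that $a=\max_Eu$ is smaller than $b=\min_Fu$. After a M\"obius map we may assume $R(\infty)=\infty$. For $\tau<b$ let
\[
U_\tau=\{u<\tau\},\qquad\Phi(\tau)=J(U_\tau,F).
\]
The function $\Phi$ is positive, finite and continuous, and $\Phi(a)\ge J(E,F)$ because level lines have zero area.

All but finitely many $\tau$ are regular values of $u$. For these, the coarea formula and the argument principle give
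\[
\Phi'(\tau)=\int_{\partial U_\tau}\frac{\rho_F}{|\nabla u|}\,|dx|,\qquad\int_{\partial U_\tau}|\nabla u|\,|dx|\le2\pi.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:iso}, $2\pi\Phi'\ge L_F(\partial U_\tau)^2\ge4\pi\Phi(1+\Phi)$. Thus $\log\frac\Phi{1+\Phi}$ has derivative at least $2$. It stays negative on $[a,b)$, so $J=J(E,F)$ satisfies
\[
\frac J{1+J}\le e^{-2(b-a)}=\Big(\frac{\max_E|R|}{\min_F|R|}\Big)^{2/n}.
\]
This bound is trivial when $a\ge b$. Hence $J/(1+J)\le Z_n^{2/n}$, and (a) gives the inequality.

Two disjoint discs are M\"obius equivalent to $E=\{|x|\le\theta\}$ and $F=\{|y|\ge1\}$ for some $\theta<1$. Here $\rho_F(x)=\pi^{-1}(1-|x|^2)^{-2}$, so $J/(1+J)=\theta^2$. The function $R(z)=z$ shows that $e^{-h}\le Z_1\le\theta$, which gives equality.
\end{proof}

\subsection{Rank and capacity}
From now on we fix an integer $\lambda\ge20$ and put
\[
M=\lceil p^\lambda\rceil,\qquad\eta=p^{-2}.
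\]
We take $p$ large in terms of $\lambda$, and terms $o(1)$ may depend on $\lambda$. Every fixed power of $M$ is $e^{o(p)}$.

For an integer $\ell$, a \emph{cell} is a closed square of the grid of side $\ell$ with a vertex at $(-\frac12,-\frac12)$. It is the union of the unit squares centred at its $\ell^2$ lattice points. A cell is \emph{dense} for a cluster if it contains at least $\eta\ell^2$ points of that cluster.

\begin{lemma}\label{lem:thick}
Let $\ell\ge M$. Let $E$ and $F$ be non-empty unions of cells that are dense for $A$ and for $B$ respectively, with $\dist(E,F)\ge M\ell$ and $\diam(E\cup F)\le M^8\ell$. If $r_\epsilon(A,B)\le k$ and $\sqrt p\le k\le p^2$, then
\[
h(E,F)\ge\Big(1-\frac{16}\lambda\Big)\frac{2p}k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: from the lattice to the continuum.}
Let $E^+$ and $F^+$ be the closed $2\ell$-neighbourhoods of $E$ and $F$. Put $q=\lceil p/\log(M/4)\rceil$, and note that $\eta\ell\ge8q$.

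In a cell of $E$, at least $\eta\ell/2$ rows contain at least $\eta\ell/2$ points of $A$ each. Choose $q+1$ of these rows, and $q+1$ points of $A$ in each of them, so that all spacings are at least $g=\eta\ell/(8q)$. For nodes with such spacing on a line, the Lebesgue function at a point within $3\ell$ of all nodes is at most
\[
\sum_{j=0}^q\frac{(3\ell)^q}{g^q\,j!\,(q-j)!}=\frac{(6\ell/g)^q}{q!}\le\Big(\frac{48e}\eta\Big)^q.
\]
Assign to each point of $E^+$ a cell of $E$ within distance $2\ell$, namely the first in some fixed order. Interpolate from that cell, first along the rows and then across them. This defines a linear map $\mathcal P$ from functions on $A\cap E$ to functions on $E^+$. It reproduces polynomials of degree $q$ in the two real coordinates, and its supremum norm is at most $\Lambda=p^{5q}$. Define $\mathcal P'$ in the same way for $B$ and $F^+$.

Let $y\in F^+$ and let $c$ be the centre of a cell of $E$. On $|x-c|\le3\ell$ we have $|x-c|/|y-c|\le4/M$. So the Taylor polynomial of $K(\cdot,y)$ of degree $q$ has error at most $(4/M)^q\le\epsilon$ there. Hence $|K-\mathcal PK|\le(1+\Lambda)\epsilon$ on $E^+\times F^+$, and likewise for $\mathcal P'$. If $\tilde K$ attains $r_\epsilon(A,B)$, then the kernel $G=\mathcal P\mathcal P'\tilde K$ has rank at most $k$, and on $E^+\times F^+$
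\[
|K-G|\le\big((1+\Lambda)^2+\Lambda^2\big)\epsilon\le\epsilon_1:=e^{-(1-11/\lambda)p}.
\]
We now rescale the plane so that $\ell=1$. This changes only $c_0$.

\emph{Step 2: replacing $F$ by a few circles.}
Let $\alpha,\beta$ attain $h(E,F)$, and let $d=\lceil k/\lambda\rceil$. Draw $w_1,\dots,w_d$ independently from $\beta$. Let $\beta_j$ be the uniform probability measure on the circle $|y-w_j|=1$, and let $F_d$ be the union of these circles. The potential of $\beta_j$ is $-\log\max\{1,|x-w_j|\}$. Therefore
\[
I(\beta_j)=0,\qquad I(\alpha,\beta_j)=I(\alpha,\delta_{w_j}),\qquad I(\beta_i,\beta_j)\le-\log|w_i-w_j|\quad(i\ne j).
\]
So the expectation of $I(\alpha-\frac1d\sum_j\beta_j)$ is at most $h(E,F)-I(\beta)/d$. Since $-I(\beta)\le\log\diam F$, we can fix the centres so that
\begin{equation}\label{eq:circles}
h(E,F_d)\le h(E,F)+\frac{8\log M}d.
\end{equation}

\emph{Step 3: two copies of the Cauchy kernel.}
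For $y\in F_d$ let $w(y)$ be the centre of one of the circles through $y$. For $x\in E$ and $y\in F_d$ define the functionals
\[
D_xf=\frac1\pi\int_0^{2\pi}f(x+e^{i\theta})e^{-i\theta}\,d\theta,\qquad
T_yf=\frac1{2\pi i}\oint_{|\zeta-w(y)|=2}f(\zeta)\Big(\frac1{\zeta-y}-\frac1{\zeta-w(y)}\Big)d\zeta.
\]
Their norms are at most $2$ and $1$. Let $\bar D_x$ and $\bar T_y$ be given by the complex conjugate measures.

The functional $D_x$ maps $K(\cdot,\zeta)$ to $1/(x-\zeta)$, and $\bar D_x$ maps it to the conjugate. The functional $T_y$ maps a holomorphic $f$ to $f(y)-f(w(y))$ and annihilates antiholomorphic functions. For $\bar T_y$ the two classes are exchanged. Applying $(D_x,\bar D_x)$ in the first variable and $(T_y,\bar T_y)$ in the second thus turns $K$ into
\[
\diag(Q_0,\overline{Q_0}),\qquad Q_0(x,y)=\frac1{x-y}-\frac1{x-w(y)}.
\]
The same operation turns $G$ into a kernel of rank at most $k$. The kernel $1/(x-w(y))$ has rank at most $d$. Hence, for any Cauchy matrix $Q=(1/(x_i-y_j))$ with $x_i\in E$ and $y_j\in F_d$, the matrix $\diag(Q,\overline Q)$ is entrywise within $2\epsilon_1$ of a matrix of rank at most $k+2d$.

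Put $n=\lfloor k/2\rfloor+d$, so that $2(n+1)>k+2d$. It follows that every such $Q$ of order $n+1$ has smallest singular value at most $4(n+1)\epsilon_1$.

\emph{Step 4: a rational function.}
Choose $x_0,\dots,x_n\in E$ and $y_0,\dots,y_n\in F_d$ to maximize $|\det Q|$. The maximum is positive. By Step 3, some entry of $Q^{-1}$ has modulus at least $1/(4(n+1)^2\epsilon_1)$. After relabelling, it is the entry $(0,0)$. Let
\[
R(z)=\prod_{j=1}^n\frac{z-x_j}{z-y_j}.
\]
Replace $(x_0,y_0)$ by $(x,y)\in E\times F_d$. By Cauchy's determinant formula, the ratio of $|\det Q|$ to the modulus of its $(0,0)$ minor becomes $|R(x)|/(|R(y)||x-y|)$. By maximality this is at most $4(n+1)^2\epsilon_1$. Since $n\le p^2$ and $|x-y|\le M^8+1$, we get $Z_n(E,F_d)\le e^{-(1-12/\lambda)p}$.

Now (a) and \eqref{eq:circles} give
\[
h(E,F)\ge\Big(1-\frac{12}\lambda\Big)\frac pn-\frac{8\lambda\log M}k.
\]
For large $p$ we have $n\le(1+3/\lambda)k/2$ and $8\lambda\log M\le2p/\lambda$. The claim follows.
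\end{proof}

For regions of fixed shape we obtain the following two bounds. The first is the usual argument with Zolotarev numbers~\cite{BT,Webb}.

\begin{theorem}[Rank between convex regions]\label{thm:convex}
Fix disjoint compact convex sets $X,Y$ with non-empty interiors. Let $A\subset tX+z$ and $B\subset tY+z$ be clusters, where $t>0$ and $z\in\Cb$. As $p\to\infty$, the following hold uniformly in $t,z,A,B$.
\begin{enumerate}[(i)]
\item $r_\epsilon(A,B)\le(2+o(1))\,p/h(X,Y)$.
\item If $t\ge M^3$ and $A,B$ contain all lattice points interior to the two regions, then
\[
r_\epsilon(A,B)\ge\Big(1-\frac{16}\lambda-o(1)\Big)\frac{4p}{\log(1+1/J(X,Y))}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By rescaling, it suffices to approximate $K$ on $X\times Y$. Let $R=f/g$ have degree at most $n$ and satisfy $\max_X|R|/\min_Y|R|\le2Z_n$. The kernel
\[
\frac1{x-y}\Big(1-\frac{R(x)}{R(y)}\Big)=\frac1{g(x)f(y)}\cdot\frac{g(x)f(y)-f(x)g(y)}{x-y}
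\]
has rank at most $n$, since the last factor is a polynomial of degree less than $n$ in $x$. It differs from $1/(x-y)$ by at most $2Z_n/\dist(X,Y)$. Fix $x_0\in X$ and substitute this kernel in
\[
K(x,y)=K(x_0,y)+\operatorname{Re}\int_{x_0}^x\frac{d\zeta}{\zeta-y}.
\]
The result is real, has rank at most $2n+1$, and has error at most $2Z_n\diam X/\dist(X,Y)$. By (a), $n=(1+o(1))p/h(X,Y)$ suffices.

(ii) Take $\ell=\lfloor t/M^2\rfloor$, and let $E,F$ be the unions of the cells contained in the two regions. They satisfy the hypotheses of Lemma~\ref{lem:thick}, and $J(E,F)\to J(X,Y)$. We may assume $r_\epsilon(A,B)\le p^2$. With $k=\max\{r_\epsilon(A,B),\sqrt p\}$, Lemma~\ref{lem:thick} and Theorem~\ref{thm:cap} give
\[
\Big(1-\frac{16}\lambda\Big)\frac{2p}k\le h(E,F)\le\frac12\log\Big(1+\frac1{J(E,F)}\Big).
\]
For large $p$ this forces $k>\sqrt p$, so $k=r_\epsilon(A,B)$.
\end{proof}

For two discs the leading constants in (i) and (ii) agree as $\lambda\to\infty$, so neither can be improved.

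\subsection{Arbitrary clusters}
General clusters may be sparse, may overlap, and may interlace on many scales. We show next that a block of small rank can interlace in only a few places.

\begin{definition}
Given clusters $A,B$ and $t>0$, a point $y\in B$ is \textbf{$t$-active} if there are $x,x'\in A$ with $0<(1+M^{-2})|x'-y|\le|x-y|\le t$.
\end{definition}

\begin{lemma}\label{lem:active}
Let $k=\max\{1,r_\epsilon(A,B)\}$. At most $M^9e^{k/p^2}t^2$ points are $t$-active.
\end{lemma}

\begin{proof}
We may assume $t\ge1$. Let $y_1,\dots,y_\nu$ be a maximal set of $t$-active points at mutual distances at least $M^3t$, with witnesses $x_i,x_i'$. The number $K(x_i,y_j)-K(x_i',y_j)$ is at least $M^{-2}/2$ if $i=j$, and has modulus at most $3M^{-3}$ otherwise. Replace $K$ by an approximation of rank at most $k$, note that $2\epsilon\le M^{-3}$, and scale the rows. We obtain a $\nu\times\nu$ matrix of rank at most $k$, with unit diagonal and all other entries of modulus at most $16/M$.

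Following~\cite{Alon}, let $H$ be its entrywise $m$-th power, with $m=\lceil k/M\rceil$. Then
\[
(3M)^m\ge\binom{k+m}m\ge\rank H\ge\frac{|\operatorname{tr}H|^2}{\|H\|_F^2}\ge\frac12\min\big\{\nu,(M/16)^{2m}\big\}.
\]
For large $M$ we have $(M/16)^{2m}>2(3M)^m$. Hence $\nu\le2(3M)^m\le M^2e^{k/p^2}$. Every $t$-active point lies within $M^3t$ of some $y_i$, so there are at most $9\nu M^6t^2$ of them.
\end{proof}

\begin{definition}
The \textbf{weight} of a pair $(x,y)$ is $|x-y|^{-2}$ if $|x-y|\ge M^8$, and zero otherwise. We write $W(A,B)$ for the total weight of $A\times B$.
\end{definition}

\begin{theorem}[Weight of a block]\label{thm:block}
Let $k=\max\{1,r_\epsilon(A,B)\}$. As $p\to\infty$, uniformly over all clusters $A$ and $B$,
\[
k\,(|A|+|B|)\ge\Big(1-\frac{16}\lambda-o(1)\Big)\frac{c_*}\pi\,p\,W(A,B).
\]
\end{theorem}

\begin{proof}
Put $s^2=|A|+|B|$, and call a weight \emph{negligible} if it is $o(ks^2/p)$. Call a pair \emph{short} if $|x-y|\le s/M^5$, \emph{long} if $|x-y|>ps$, and \emph{medium} otherwise.

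\emph{Step 1: long and short pairs.}
The long pairs have weight at most $|A||B|/(ps)^2\le s^2/p^2$, which is negligible. By \eqref{eq:shell}, the pairs with
\[
|x-y|<(1+M^{-2})\dist(y,A\setminus\{y\})
\]
have weight at most $CM^{-2}$ for each $y$, so they are negligible too. For any other pair with $t/2<|x-y|\le t$, the point $y$ is $t$-active. For fixed $t$ and $y$, such pairs have weight at most $C$. We sum over $t=2^{-i}s/M^5$ and use Lemma~\ref{lem:active}. The remaining short pairs have weight at most
\[
Cs^2\sum_{i\ge0}\min\Big\{1,\frac{e^{k/p^2}}{4^iM}\Big\}
\le Cs^2\log\Big(1+\frac{e^{k/p^2}}M\Big)
\le Cs^2\Big(\frac k{p^2}+\frac1M\Big),
\]
which is negligible.

By \eqref{eq:shell}, the medium pairs containing a given point have weight at most $C\log M$. If $k>p^2$, all medium pairs together are therefore negligible. If $ps<M^8$, they have weight zero. So we may assume $k\le p^2$ and $s\ge M^7$.

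\emph{Step 2: dense and separated cells.}
Use cells of side $\ell=\lfloor s/M^6\rfloor\ge M$. Medium pairs are at distance more than $M\ell$. We delete, in this order,
\begin{enumerate}[(i)]
\item the points of $B$ that are $2M\ell$-active;
\item the points of $A$ in cells that are not dense for $A$;
\item the points of $B$ in cells that are not dense for what remains of $B$.
\end{enumerate}
By Lemma~\ref{lem:active}, (i) removes at most $Cs^2/M$ points, and hence medium weight at most $Cs^2M^{-1}\log M$. The distance of a medium pair changes by less than a factor two when one point moves within its cell. So \eqref{eq:shell} shows that (ii) removes medium weight at most $C\eta\log M$ for each $y\in B$. The same bound holds in (iii) for each $x\in A$. All these losses are negligible.

Let $E$ and $F$ be the unions of the cells that still contain points of $A$ and of $B$. We claim that $\dist(E,F)\ge M\ell$. Otherwise some cell of $E$ lies entirely within distance $2M\ell$ of a surviving point $y\in B$. As $y$ is not $2M\ell$-active, the points of $A\setminus\{y\}$ in this cell lie in an annulus about $y$ of width at most $2\ell/M$. Their unit squares lie in an annulus of width $2\ell/M+2$. A circle meets a cell in length at most $4\ell$, so there are at most $4\ell(2\ell/M+2)\le16\ell^2/M$ such points. This is less than $\eta\ell^2-1$, a contradiction.

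\emph{Step 3: bounded diameter.}
Group the cells into squares $\omega$ of $M^7\times M^7$ cells, with a uniformly random offset. These squares have side at least $Ms/2$, so a medium pair is split with probability at most $Cp/M$. Fix an offset for which the split medium pairs have weight at most $Cs^2pM^{-1}\log M$. This is negligible.

\emph{Step 4: the main term.}
Let $A_\omega,B_\omega$ be the surviving points in $\omega$, and let $E_\omega,F_\omega$ be the unions of their cells. If both are non-empty, Lemma~\ref{lem:thick} gives
\[
h(E_\omega,F_\omega)\ge h_0:=\Big(1-\frac{16}\lambda\Big)\frac{2p}{\max\{k,\sqrt p\}}.
\]
Replacing each point by its unit square, we see that the sum of $|x-y|^{-4}$ over $A_\omega\times B_\omega$ is at most $(1+o(1))\pi^2J(E_\omega,F_\omega)$. By Cauchy--Schwarz and Theorem~\ref{thm:cap},
\[
\sum_\omega W(A_\omega,B_\omega)
\le(1+o(1))\sum_\omega\frac{\pi\sqrt{|A_\omega||B_\omega|}}{\sqrt{e^{2h_0}-1}}
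\le(1+o(1))\frac{\pi s^2}{2\sqrt{e^{2h_0}-1}}.
\]
If $k<\sqrt p$, this is negligible. Otherwise we use $\sqrt{e^{2h_0}-1}\ge c_*h_0/4$, which holds by \eqref{eq:cstar}. In both cases
\[
W(A,B)\le\Big(\frac\pi{c_*(1-16/\lambda)}+o(1)\Big)\frac{ks^2}p.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for all partitions]\label{thm:lower}
In the limit \eqref{eq:regime},
\[
\min_\Pi S_\epsilon(\Pi)\ge(c_*-o(1))\,N\log N\log(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Fix $\lambda$, so that $\log M=o(\log N)$. All but $o(N)$ particles are farther than $\sqrt N/\log N$ from the boundary of the grid. Applying \eqref{eq:shell} with $a=M^8$ and $b=\sqrt N/\log N$ gives
\[
W(P,P)\ge(\pi-o(1))N\log N.
\]
In a block of numerical rank zero, all off-diagonal pairs satisfy $\big|\log|x-y|+c_0\big|\le\epsilon$. By \eqref{eq:shell}, these blocks have total weight $\Oc(N)$. Every other block costs at least $(1-16/\lambda-o(1))(c_*/\pi)\,p$ times its weight. For low-rank storage this is Theorem~\ref{thm:block}, and for dense storage it follows from $|A||B|\ge M^{16}W(A,B)$. Summing over the blocks shows that the lower limit of $\min_\Pi S_\epsilon(\Pi)/(pN\log N)$ is at least $(1-16/\lambda)c_*$. Finally, $\lambda$ is arbitrary.
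\end{proof}

The minimum in \eqref{eq:cstar} is attained at the positive root $h=0.7968\ldots$ of $h=1-e^{-2h}$. The function being minimized is large both for small $h$ and for large $h$. This suggests looking for a partition whose clusters are close to each other but never touch.

\section{Staggered hierarchical matrices}\label{sec:stag}

We use one tree for the targets (rows) and another for the sources (columns). Boxes are half-open axis-parallel rectangles.

\begin{definition}
The \textbf{target boxes} of level $0$ form a grid of congruent rectangles, one of which contains $P$. In the \textbf{staggered quadtree} they are squares of side $\sqrt N$, and each level halves both sides. In the \textbf{staggered binary tree} their sides are $\sqrt{2N}$ and $\sqrt N$, and each level halves the longer side. The \textbf{source boxes} of every level are the target boxes translated by one third of a fixed diagonal of a box of level $0$.
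\end{definition}

\begin{definition}
A target box and a source box of the same level are \textbf{near} if they overlap. The \textbf{interaction list} of a target box consists of the source boxes that are not near it, but whose parents are near its parent.
\end{definition}

All boxes of the binary tree have aspect ratio $\sqrt2$, and the side that was halved last is the shorter one.

\begin{lemma}\label{lem:lists}
Every target box has exactly $4$ near source boxes.
\begin{enumerate}[(i)]
\item In the staggered quadtree, the interaction list has $12$ boxes. Each is at a distance of at least one third of a side from the target box.
\item In the staggered binary tree, the interaction list has $4$ boxes. They are separated from the target box in the direction of its shorter side, whose length we call $w$. Among the $8$ pairs belonging to two siblings, the gap is $w/3$ four times, $2w/3$ twice and $4w/3$ twice.
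\end{enumerate}
\end{lemma}

\begin{proof}
Consider one coordinate. After $j$ halvings the displacement is $2^j/3$ interval lengths, and $2^j/3\equiv\pm\frac13\pmod1$. So each target interval overlaps exactly two source intervals, and each target box overlaps four source boxes.

Up to scaling and reflection, a parent interval is $[0,2]$, and the children of its two near intervals are
\[
[-\tfrac23,\tfrac13],\quad[\tfrac13,\tfrac43],\quad[\tfrac43,\tfrac73],\quad[\tfrac73,\tfrac{10}3];
\]
see Figure~\ref{fig:stag}. The child $[0,1]$ overlaps the first two, and has gaps $\frac13$ and $\frac43$ to the others. The child $[1,2]$ overlaps the middle two, and has gaps $\frac23$ and $\frac13$ to the others. In the quadtree this happens in both coordinates, which leaves $16-4=12$ boxes. In the binary tree it happens in one coordinate, and each gap occurs once for each of the two near intervals in the other coordinate.
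\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.7cm,y=0.7cm]
\foreach \a in {0,3} \draw[thick,fill=red!30] (\a,1) rectangle +(3,0.6);
\foreach \a in {-2,1,4,7} \draw[thick,fill=cyan!30] (\a,0) rectangle +(3,0.6);
\node[left] at (-2.3,1.3) {targets};
\node[left] at (-2.3,0.3) {sources};
\node[above] at (0,1.6) {$0$};
\node[above] at (3,1.6) {$1$};
\node[above] at (6,1.6) {$2$};
\node[below] at (-2,0) {$-\frac23$};
\node[below] at (1,0) {$\frac13$};
\node[below] at (4,0) {$\frac43$};
\node[below] at (7,0) {$\frac73$};
\node[below] at (10,0) {$\frac{10}3$};
\end{tikzpicture}
\caption{Two sibling target intervals and the source intervals that they inherit.}
\label{fig:stag}
\end{figure}

These counts cannot be lowered by using periodic tiles of another shape, as long as touching tiles count as near.

\begin{theorem}[Four near boxes are necessary]\label{thm:four}
Let $\Lb\subset\Rb^2$ be a lattice, and let $X,Y$ be compact sets with $X+\Lb=Y+\Lb=\Rb^2$. Then $X$ meets $Y+\xi$ for at least four $\xi\in\Lb$.
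\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of these $\xi$, and suppose $|\Sigma|\le3$. The set $\Sigma$ does not change if $Y$ is replaced by a small open neighbourhood $Y'$. Take a continuous partition of unity $\chi_\xi$ subordinate to the sets $Y'+\xi$, and put $g(z)=\sum_\xi\chi_\xi(z)\xi$. Since $g(z)-z$ is bounded, $g$ is onto by Brouwer's fixed point theorem. It maps $X+\xi$ into $\operatorname{conv}\Sigma+\xi$. So $\operatorname{conv}\Sigma$ is a triangle of area at least $\det\Lb$, and $\Sigma-\Sigma$ generates a sublattice $\Lb'$ of finite index at least $2$.

If $X+\xi$ and $X+\xi'$ have a common point, then both meet a common translate of $Y$, so $\xi-\xi'\in\Lb'$. The unions of the sets $X+\xi$ over the cosets of $\Lb'$ thus split the plane into finitely many disjoint non-empty closed sets, at least two in number. This is impossible.
\end{proof}

If every box has $b$ children and $\nu$ near boxes on every level, then the interaction list has $(b-1)\nu$ boxes. For tilings as in Theorem~\ref{thm:four} this is at least $12$ when $b=4$ and at least $4$ when $b=2$. Lemma~\ref{lem:lists} attains both values.

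\subsection{Algorithm and cost}
Algorithm~\ref{alg:stag} builds the representation. The boxes containing $x,y\in P$ are near at level $0$, and near boxes have near parents. So each pair $(x,y)$ lies in exactly one block, and the blocks form a partition $\Pi_{\rm st}$. A matrix-vector product is the sum of the products with the individual blocks.

\begin{algorithm}[ht]
\caption{Staggered hierarchical matrix}\label{alg:stag}
\begin{algorithmic}[1]
\State Build the staggered binary tree down to the first level $\kappa$ whose boxes have area at most $1$.
\For{each level $1,\dots,\kappa$ and each target box $X$ of that level that meets $P$}
\For{each source box $Y$ in the interaction list of $X$ that meets $P$}
\State Store $K(X\cap P,Y\cap P)$ as $UV^T$, using Theorem~\ref{thm:convex}(i).
\EndFor
\EndFor
\State Store the blocks of the near pairs of level $\kappa$ as dense matrices.
\end{algorithmic}
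\end{algorithm}

A gap of $w/3$ is too small for a multipole expansion about the centre of a box. The ranks are governed instead by the following capacities.

\begin{lemma}\label{lem:rect}
Let $X,Y$ be closed axis-parallel rectangles of width $w$ and height $\sqrt2\,w$, with any vertical offset. If the horizontal gap between them is $w/3$, $2w/3$ or $4w/3$, then $8\pi/h(X,Y)$ is less than $27.78$, $17.71$ or $12.03$ respectively.
\end{lemma}

\begin{proof}
Scale so that $w=6$. The height is then $H=6\sqrt2$, and the gap is $2a$ with $a\in\{1,2,4\}$. First let $Y=[a,a+6]\times[-H/2,H/2]$ and $X=-Y$. Put
\[
(t_1,t_2,t_3)=(a,\ a+6,\ 3a+18).
\]
Let $f$ be the odd, continuous, piecewise linear function that rises from $0$ to $1$ on $[0,t_1]$, equals $1$ on $[t_1,t_2]$, falls to $0$ on $[t_2,t_3]$ and vanishes afterwards. Its slope jumps at $t_1,t_2,t_3$ by
\[
(\gamma_1,\gamma_2,\gamma_3)=\Big(-\frac1a,\ -\frac1{2a+12},\ \frac1{2a+12}\Big).
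\]
Let $v(z)=f(\operatorname{Re}z)$ in the strip $|\operatorname{Im}z|\le H/2$, and extend $v$ to the two remaining half-planes by the Poisson integral. Then $v=1$ on $Y$, $v=-1$ on $X$, and $v$ tends to zero at infinity.

The Dirichlet integral over each half-plane is
\[
\frac1{2\pi}\int|\xi||\hat f(\xi)|^2\,d\xi=-\frac1\pi\iint f'(t)f'(t')\log|t-t'|\,dt\,dt'.
\]
Put $\phi(t)=t^2\log|t|$, so that $\phi''=2\log|t|+3$. We integrate by parts in both variables and use $\int f'=0$ and the oddness of $f$. Adding the strip gives
\[
\int|\nabla v|^2=2H\Big(\frac1a+\frac1{2a+12}\Big)+\frac2\pi\sum_{i,j=1}^3\gamma_i\gamma_j\big(\phi(t_i-t_j)-\phi(t_i+t_j)\big).
\]
The values, rounded upwards, are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
gap & $(t_1,t_2,t_3)$ & first term & second term & total\\
\midrule
$w/3$ & $(1,7,21)$ & $18.183$ & $9.595$ & $27.778$\\
$2w/3$ & $(2,8,24)$ & $9.546$ & $8.158$ & $17.704$\\
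$4w/3$ & $(4,10,30)$ & $5.092$ & $6.932$ & $12.024$\\
\bottomrule
\end{tabular}
\end{center}
The function $v$ vanishes on the imaginary axis. Its left half can therefore be moved vertically, together with $X$, without breaking continuity or changing the Dirichlet integral. Now apply (b).
\end{proof}

\begin{theorem}[Cost of the staggered format]\label{thm:upper}
For all sufficiently large $N$ and all sufficiently small $\epsilon$,
\[
S_\epsilon(\Pi_{\rm st})\le19.6\,N\log N\log(1/\epsilon).
\]
Consequently, in the limit \eqref{eq:regime}, $\limsup S_\epsilon(\Pi_{\rm st})/\min_\Pi S_\epsilon(\Pi)<1.98$.
\end{theorem}

\begin{proof}
There are $\log N/\log2+\Oc(1)$ levels, and the dense blocks cost $\Oc(N)$. Up to translation and dilation, only finitely many pairs of boxes occur in the interaction lists. So Theorem~\ref{thm:convex}(i) applies uniformly, and each level costs $\Oc(pN)$.

On all but $\Oc(\log\log N)$ levels, the sides of the boxes lie between $\log N$ and $\sqrt N/\log N$. Consider such a level, with boxes of area $m$. Each box contains at most $(1+o(1))m$ particles, and $(1+o(1))N/(2m)$ pairs of target siblings meet $P$. By Theorem~\ref{thm:convex}(i) and Lemmas~\ref{lem:lists} and~\ref{lem:rect}, the level costs at most
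\[
(1+o(1))\,\frac N{2m}\cdot2m\cdot\frac{2p}{8\pi}\,\big(4\cdot27.78+2\cdot17.71+2\cdot12.03\big)=(1+o(1))\frac{85.30}{2\pi}\,pN.
\]
Since $85.30/(2\pi\log2)<19.59$, the first claim follows. The second follows from Theorem~\ref{thm:lower} and $19.6/9.94<1.98$.
\end{proof}

\section{Comparison with the \texorpdfstring{$\Hc$}{H}-matrix and HODLR2D}\label{sec:compare}

Let $S_{\Hc}$ and $S_{\rm HODLR2D}$ denote the storage of the two formats of Section~\ref{sec:formats}. We allow any leaf size, and charge each compressed block only its least possible cost, as in \eqref{eq:cost}.

\begin{theorem}\label{thm:compare}
In the limit \eqref{eq:regime}, with $N$ a power of $4$,
\[
\liminf\frac{S_{\Hc}}{N\log N\log(1/\epsilon)}>24.9,\qquad\frac{S_{\rm HODLR2D}}{N\log N\log(1/\epsilon)}\to\infty.
\]
\end{theorem}

\begin{proof}
Fix $\lambda$. If the leaves have side more than $M^3\log N$, then the dense diagonal blocks cost at least $NM^6\log^2N$, and both claims hold. Otherwise there are $(1-o(1))\log N/\log4$ levels whose side $t$ lies between $M^3\log N$ and $\sqrt N/\log N$. Such a level has $N/t^2$ boxes, and a fraction $1-o(1)$ of them have a full interaction list. A block on this level costs $\min\{t^4,2t^2r_\epsilon\}$, and $t^2/p\to\infty$.

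Let $X,Y$ be unit squares whose centres are at distance $D$. The mean of $|x-y|^2$ over $X\times Y$ is $D^2+\frac13$. By Jensen's inequality, $1/J(X,Y)\le\pi^2(D^2+\frac13)^2$. Up to reflections, the offsets in the standard interaction list are $\{-2,\dots,3\}^2\setminus\{-1,0,1\}^2$. They give the following values, rounded upwards.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$D^2$ & $4$ & $5$ & $8$ & $9$ & $10$ & $13$ & $18$\\
\midrule
number of boxes & $4$ & $8$ & $4$ & $2$ & $4$ & $4$ & $1$\\
$\log(1+\pi^2(D^2+\frac13)^2)$ & $5.23$ & $5.65$ & $6.54$ & $6.76$ & $6.97$ & $7.48$ & $8.11$\\
\bottomrule
\end{tabular}
\end{center}
The reciprocals of these $27$ logarithms add up to more than $4.319$. By Theorem~\ref{thm:convex}(ii), the lower limit is at least $(1-16/\lambda)\cdot8\cdot4.319/\log4$. This exceeds $24.9$ when $\lambda$ is large.

In HODLR2D, the interaction list of every box contains its diagonal sibling. For any fixed $\delta\in(0,1)$, this pair of boxes contains a scaled and possibly reflected copy of the pair $X_\delta=[\delta,1]^2$, $-X_\delta$. By scale invariance, each square $[2^{-j-1},2^{-j}]^2\subset X_\delta$ and its negative contribute the same positive amount to $J(X_\delta,-X_\delta)$. Hence $J(X_\delta,-X_\delta)\to\infty$ as $\delta\to0$. Theorem~\ref{thm:convex}(ii) now shows that $r_\epsilon/p\to\infty$ for these blocks, uniformly over the levels considered. This proves the second claim.
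\end{proof}

\subsection{Inferences}
Table~\ref{tab:summary} collects the bounds. In the limit, the staggered binary format uses at least $21\%$ less storage than the standard $\Hc$-matrix, and no further change of partition can halve its cost. HODLR2D shortens the interaction list, but the ranks of its vertex-sharing blocks eventually outweigh this gain.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Format & Near boxes & Compressed blocks & Leading constant\\
\midrule
Standard $\Hc$-matrix & $9$ & $27$ & $>24.9$\\
HODLR2D & $5$ & $15$ & $\infty$\\
Staggered binary tree & $4$ & $4+4$ & $\le19.6$\\
Any block partition & -- & -- & $>9.94$\\
\bottomrule
\end{tabular}
\medskip
\caption{Blocks per box, and storage in units of $N\log N\log(1/\epsilon)$ in the limit \eqref{eq:regime}. Two binary levels are counted as one quadtree level.}
\label{tab:summary}
\end{table}

These statements are asymptotic, and we have run no numerical experiments. They do not conflict with the measurements in~\cite{KGA}, where $N\le250000$ and the trees have few levels. Note also that $\Pi_{\rm st}$ is not symmetric. A symmetric partition can halve its storage by keeping only one of each two transposed blocks, although this does not reduce the number of multiplications in a product.

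\section{Conclusion}

For the logarithmic kernel on a uniform grid, with entrywise error $\epsilon$ and separately stored blocks, the cost of the best block partition lies between $9.94$ and $19.6$ times $N\log N\log(1/\epsilon)$ in the limit \eqref{eq:regime}. The upper bound is achieved by staggering the source and target trees, which is asymptotically cheaper than both the standard $\Hc$-matrix and HODLR2D. Any further saving by a factor two must come from outside this model, for instance from shared or nested bases. The exact constant remains open. The capacity inequality and the rank estimate are sharp for discs, so a better lower bound would have to refine the Cauchy--Schwarz step in Theorem~\ref{thm:block} or use the fact that the blocks must fit together.

\end{document}
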